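# The Optimal Regret Exponent for Multi-Stage Systems without Messages or Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers multi-stage systems with end-to-end bandit feedback. A job travels down a tree of learning agents, and each agent on its route sees only its own choice and an adversarially chosen final cost. For $L$ stages, at most $D$ actions per agent and $T$ rounds, Hou's $\epsilon$-EXP3 algorithm has regret $O(LD\,T^{L/(L+1)})$. It attaches to every job the probability that the job reaches the next agent.

We lower the exponent and remove the message. For every $L\ge2$, we give a policy with regret $O(LD\,T^{(L-1)/L}\log^2T)$. The policy is *local*: agents exchange no messages, share no randomness, and do not know the rounds in which their jobs arrive. Its main ingredient is a multi-scale hysteresis, which lets an agent learn as fast as the agents it is educating. A variant attains the same exponent without knowing $T$. We also prove that every local policy has worst-case regret $\Omega(T^{(L-1)/L})$ on every tree with $L$ stages. This determines the minimax regret of local policies, as a function of $T$, up to a factor $\log^2T$.

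## 1 Introduction

Many networked services pass a job through several decision makers. A robot picks an edge server, which then picks a neural network. A packet crosses several routers, each of which picks the next hop. The quality of these choices becomes visible only at the end, as one number.

Hou [11] modeled such a system as a tree of bandit learners. That work showed that an agent must *educate* its children as well as explore and exploit, since a child that receives no jobs cannot improve. Its main theorem bounds the regret of the $\epsilon$-EXP3 algorithm by
$$\big((2L-1)D+L\log D\big)\,T^{\frac{L}{L+1}}.$$
It also proves an $\Omega(T^{(L-1)/L})$ lower bound for a class of time-homogeneous oracle policies, and leaves time-varying policies open.

Under $\epsilon$-EXP3, each job carries the probability with which it reached the current agent. The agent uses this number to correct for the rounds it did not see. We ask what is possible when an agent has nothing but the list of its own past choices and their costs. This is the interface of an ordinary bandit algorithm, and we call such policies *local*. The two baselines simulated in [11] are of this kind, and both show linear regret there.

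Local policies face two difficulties. First, an agent cannot tell whether two consecutive jobs were one round or a thousand rounds apart. It therefore cannot explore more when traffic is scarce. Second, it sees a biased sample of the rounds. An action can look bad in the sample and still be the best over the whole horizon.

We first handle the bias by making each stage learn much more slowly than the next. This gives a local policy with the exponent $L/(L+1)$ of $\epsilon$-EXP3.

Next, we remove the slowdown between the first two stages. The root keeps lagging copies of its inverse probabilities, at a logarithmic number of scales. It gains negative regret whenever one of these copies rises. Its children keep short memories at the same scales, which cancel the bias caused by the root's fluctuations. The root's gains pay for the remaining error. The resulting regret is at most
$$500\,LD\Big(1+\frac{\log_2T}{L}\Big)^2\,T^{\frac{L-1}{L}}.$$
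The exponent falls from $2/3$ to $1/2$ for two stages, and from $3/4$ to $2/3$ for three. We also obtain this exponent when $T$ is unknown.

Finally, we prove an $\Omega(T^{(L-1)/L})$ lower bound for all local policies, including time-varying and history-dependent ones. Thus our exponent is optimal. For $L\ge3$, it also follows that no local policy can match the $\sqrt T$ regret of a central controller.

Section 2 reviews related work, and Section 3 defines the model. Section 4 gives the algorithm for non-root nodes. Section 5 adds the root and proves the main theorem. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work

**Adversarial bandits and trees.** A central controller can treat the $N$ leaves as arms, and then the minimax regret is $\Theta(\sqrt{NT})$ for $T\ge N$ [2, 3]. Algorithms for extensive-form games obtain $\tilde O(\sqrt T)$ regret while updating only the sampled path [7, 13, 18]. They pass reach probabilities down that path and value corrections back up, so they are not local.

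**Hierarchies of learners.** The closest work is [11]. Agarwal et al. [1] combine bandit algorithms through a log-barrier master, whose negative regret pays for starving a base learner. We borrow this principle, but their base learners receive importance-weighted feedback. Singla, Hassani and Krause [17] show that without coordination, a master can be forced into linear regret by experts that run Hedge. They recover sublinear regret with one bit of communication per round. Their impossibility result does not apply here, because we design the children too.

Kao, Wei and Subramanian [12] obtain $\tilde O(\sqrt T)$ regret without communication when rewards are stochastic. Östman, Gattami and Gillblad [16] study leaders and followers with a joint bandit reward on a directed graph. We know of no earlier tight bound for local policies with adversarial costs.

**Techniques.** Our weight update is of the reward–inaction [15] or Prod [6] type; see [19] for Prod in adversarial bandits. We combine it with fixed-share mixing [10] and separated time scales [4]. The short memories are projected gradient iterates [20], and adding corrections over dyadic scales follows the idea of algorithmic chaining [9]. The root modifies log-barrier mirror descent [1, 8]. Our two clipping rules are the *stop* and *play* operators of hysteresis theory [5, 14]. What is new is their pairing across two agents that cannot see each other's state. The proofs below use no external results beyond elementary inequalities.

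## 3 System Model

We use the model of [11]. The system is a tree with root $r$ and leaf set $\mathcal L$. A non-leaf node $i$ has a set of children $\mathcal C_i$, with $2\le|\mathcal C_i|\le D$. (A node with one child makes no decision and can be removed.) The root is at stage 1, its children are at stage 2, and so on. The largest stage of a non-leaf node is $L\ge2$.

In each round $t$, one job enters at the root. A non-leaf node $i$ that receives it forwards it to child $j$ with probability $x[i,j,t]$. At a leaf $\ell$, the job incurs the cost $c[\ell,t]\in[0,1]$. The nodes on the route observe this cost, and all other nodes observe nothing.

Let $w[i,t]$ be the expected cost of the job, given the past and given that it reaches $i$. Thus $w[\ell,t]=c[\ell,t]$ at a leaf, and $w[i,t]=\sum_j x[i,j,t]\,w[j,t]$ elsewhere. The regret is
$$\max_{\ell\in\mathcal L}\ \sum_{t=1}^T E\big[w[r,t]-c[\ell,t]\big].$$
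For costs fixed in advance, this is the regret of [11]. Our lower bound uses such costs. Our upper bounds also allow $c[\cdot,t]$ to depend on the rounds before $t$.

**Definition 1.** A policy is *local* if each node's choice for its $n$-th job is a function of its random seed and of its choices and observed costs for its first $n-1$ jobs. The function may depend on the node, the tree and $T$.

In our policies, the seeds are independent. A node needs to know only its children, its stage, $L$, $D$ and, except in Theorem 3, $T$.

A prime marks the value of a variable after the current round, and $\Delta X=X'-X$. We write $(X)_+=\max\{X,0\}$, and $\mathrm{clip}(X;I)$ for the point of the interval $I$ nearest to $X$.

## 4 Preliminary: Policy with Separated Time Scales

Each node has an integer parameter $K\ge0$, called its *resolution*. It determines
$$\beta=2^{-K},\qquad H=K+1,\qquad \gamma=240H^2\beta .$$
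We call $K$ *admissible* if $D\gamma\le1/2$. This implies $K\ge2$. On that range $\gamma$ decreases with $K$, so all larger resolutions are admissible too. All lemmas assume admissible resolutions. Let $b_k=2^{-k-1}$.

---
**Algorithm 1** (node $i$ at stage $h$, with $d=|\mathcal C_i|$)

Set $\eta=8H\beta^{L-h+1}$. For $j\in\mathcal C_i$ and $1\le k\le K$, initialize $p_j=1/d$ and $s_{jk}=0$. On receiving a job:

1. Set $\pi_j=1+\sum_{k=1}^K s_{jk}$ and $x_j=p_j\pi_j/\sum_l p_l\pi_l$ for all $j$.
2. Forward the job to a child $f$ drawn from $x$, and observe the cost $y$.
3. Set $z_j=(1-y)\big(\mathbf 1\{f=j\}/x_j-1\big)$ for all $j$.
4. Set $p_j'=p_j+\eta\big(p_j\pi_jz_j+\gamma(1-dp_j)\big)$ for all $j$.
5. Set $s_{jk}'=\mathrm{clip}\big(s_{jk}+\eta z_j;[-b_k,b_k]\big)$ for all $j,k$.

---

**Remark 1.** The term with $\gamma$ provides education. The variable $s_{jk}$ records the recent advantage of child $j$, and saturates at $\pm b_k$. These variables bring no benefit in this section. They are needed at stage 2 in Section 5.

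We first show that a forwarding probability never becomes very small and never drops quickly.

**Lemma 1.** *Under Algorithm 1, $p$ is always a probability vector, and for every child $j$,*
$$p_j\ge\frac\gamma2,\qquad x_j\ge\frac{p_j}3\ge\frac\gamma6,\qquad \frac1{x_j'}\le\frac{1+16H\eta}{x_j}\le\frac2{x_j}.$$

*Proof.* See Appendix A. ∎

The next lemma bounds the regret of one step, multiplied by a weight $1+\sum_k\xi_k$ that the node does not know.

**Lemma 2.** *Fix a child $j$ of a node $i$ that runs Algorithm 1, and let*
$$\phi(\xi)=\ln\frac1{p_j}+\frac12\sum_{k=1}^K(s_{jk}-\xi_k)^2 .$$
*Then $0\le\phi(0)\le K$. Condition on the past and on $i$ receiving the job in round $t$. For every fixed $\xi$ with $|\xi_k|\le b_k$ for all $k$,*
$$\frac1\eta E[\Delta\phi(\xi)]\le-\Big(1+\sum_k\xi_k\Big)\big(w[i,t]-w[j,t]\big)+D\gamma-\frac{\gamma}{6x_j}.$$

*Proof.* See Appendix B. ∎

We now combine these bounds along a path. Fix a leaf $\ell$, and let $i_1=r,i_2,\dots,i_{m+1}=\ell$ be its path, so that $m\le L$. Write
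$$q_h=x[i_h,i_{h+1},t],\qquad w_h=w[i_h,t].$$
Let $K_h,\beta_h,H_h,\gamma_h,\eta_h$ be the parameters of $i_h$. Let $\phi_h$ be the function of Lemma 2 for node $i_h$ and child $i_{h+1}$. Let $E_h$ denote expectation given the past, the current costs, and the event that $i_h$ receives the job.

We assume $K_1\ge K_2\ge\dots\ge K_m$. The resolutions will be equal except in Theorem 3. Set $\Phi_{m+1}=0$ and
$$\Psi_h=\frac{\Phi_{h+1}}{q_h},\qquad \Phi_h=\frac{\phi_h(0)}{\eta_h}+\Psi_h,$$
$$B_h=\frac14\beta_h^{-(L-h+1)}=\frac{2H_h}{\eta_h},\qquad e_h=D\gamma_h-\frac{\gamma_h}{100q_h}.$$

**Lemma 3.** *If $i_h,\dots,i_m$ run Algorithm 1, then*
$$0\le\Psi_h\le\frac{\beta_hB_h}{q_h}\le\frac{B_h}2,\qquad 0\le\Phi_h\le B_h,\tag{1}$$
$$E_h[\Delta\Psi_h]\le-(w_{h+1}-w_{m+1})+\sum_{g=h+1}^m e_g+\frac{2\gamma_h}{15q_h},\tag{2}$$
$$E_h[\Delta\Phi_h]\le-(w_h-w_{m+1})+\sum_{g=h}^m e_g.\tag{3}$$

*Proof.* See Appendix C. ∎

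This already gives the exponent of $\epsilon$-EXP3 without its message.

**Theorem 1.** *If $K=\lfloor(\log_2T)/(L+1)\rfloor$ is admissible and all non-leaf nodes run Algorithm 1 with resolution $K$, then the regret is $O(LD\,T^{L/(L+1)}\log^2T)$.*

*Proof.* Take $h=1$ in (3), sum over the rounds, and use (1). The regret is at most $\beta^{-L}/4+LD\gamma T$, where $T^{-1/(L+1)}\le\beta<2T^{-1/(L+1)}$. ∎

## 5 Policy with Hysteresis at the Root

In Theorem 1, the root's learning rate is $\beta$ times that of its children. We now give the root a different algorithm, whose rate is within a logarithmic factor of theirs.

For each child $j$, the root stores its inverse forwarding probability $u_j$. It also stores lagging copies $U_{j0},\dots,U_{jK}$, which always satisfy
$$\frac{u_j}{1+a_k}\le U_{jk}\le u_j,\qquad\text{where } a_k=2^{-k-3}\text{ for }k<K,\quad a_K=0.\tag{4}$$
A copy moves only when (4) forces it to. Given the current copies, define
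$$F_j(\zeta)=\sum_{k=0}^K\Big(\zeta-\mathrm{clip}\big(\zeta;[U_{jk},(1+a_k)U_{jk}]\big)\Big).$$

---
**Algorithm 2** (root, with $d=|\mathcal C_r|$ and learning rate $\eta$)

Initialize $u_j=U_{jk}=d$ for all $j,k$. On receiving a job:

1. Forward the job to a child $f$ drawn with probabilities $1/u_j$, and observe the cost $y$.
2. Set $z_j=y\,u_j\mathbf 1\{f=j\}$ for all $j$.
3. Find $\lambda\ge0$ and positive numbers $u_j'$ such that $\sum_j1/u_j'=1$ and $F_j(u_j')=\eta(z_j-\lambda)$ for all $j$.
4. Set $U_{jk}'=\mathrm{clip}\big(U_{jk};[u_j'/(1+a_k),u_j']\big)$ for all $j,k$.

---

**Remark 2.** If $F_j$ had only its term $k=K$, step 3 would be the log-barrier update $u_j'=u_j+\eta(z_j-\lambda)$. Each copy that has to be dragged along slows this update down. Step 3 is a monotone search in the single variable $\lambda$.

Our first step is to show that every rise of a lagging copy lowers the root's regret.

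**Lemma 4.** *Algorithm 2 is well defined, and $E_1[(\Delta u_j)_+]\le\eta$ in every round. Fix a child $j$, and let $V_t=\sum_{k<K}a_k(\Delta U_{jk})_+$ in round $t$. For every $n$,*
$$\sum_{t=1}^nE\big[w[r,t]-w[j,t]\big]\le\eta n+\frac{DH\big(1+\ln(1+\eta n)\big)}\eta-\frac1\eta\sum_{t=1}^nE[V_t].$$

*Proof.* See Appendix D. ∎

Next, we show that the same quantity $V_t$ bounds the harm that the root does to the subtree below. We return to the path of Section 4, with $m\ge2$. Let $u=1/q_1$, and let $V_t$ refer to the child $i_2$.

Let $Y_k=U_{i_2k}$ for $0\le k<K_2$, and let $Y_{K_2}=u$. Let $s_1,\dots,s_{K_2}$ be the variables that $i_2$ keeps for $i_3$, and let $s_{K_2+1}=0$. Define
$$\psi_0=\phi_2(0)+s_1+b_1,\qquad \psi_k=s_{k+1}-s_k+2b_k\quad(1\le k\le K_2),$$
$$\Gamma=\frac1{\eta_2}\sum_{k=0}^{K_2}Y_k\psi_k+u\Psi_2,\qquad M=\beta_1^{-(L-1)}.$$
The potential $\Gamma$ pairs the root's variables with the child's, scale by scale. No node computes it.

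**Lemma 5.** *Suppose the root runs Algorithm 2 with $\eta_1\le1/M$, and $i_2,\dots,i_m$ run Algorithm 1. Then $0\le\Gamma\le Mu$, and in every round*
$$w_2-w_{m+1}+E_1[\Delta\Gamma]\le M\,E_1[V_t]+\sum_{h=2}^me_h .$$

*Proof.* See Appendix E. ∎

We can now prove the main theorem.

**Theorem 2.** *Let $K=\lfloor(\log_2T)/L\rfloor$. If $K$ is admissible, let the root run Algorithm 2 with $\eta=\beta^{L-1}$ and let all other non-leaf nodes run Algorithm 1, all with resolution $K$. Otherwise, let every node forward uniformly at random. This policy is local, and its regret is at most*
$$500\,LD\Big(1+\frac{\log_2T}L\Big)^2T^{\frac{L-1}L}.$$

*Proof.* Locality is clear from the algorithms. Since $T^{-1/L}\le\beta<2T^{-1/L}$, it suffices to bound the regret by $250LDH^2\beta T$. If $K$ is not admissible, this quantity exceeds $LD\gamma T>T$, and there is nothing to prove.

Suppose $K$ is admissible. Then $\eta_1=1/M$, and
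$$M\le\beta T,\qquad \eta_1T\le\beta T,\qquad \eta_1T\le2^{L+K}.$$
The last bound gives $1+\ln(1+\eta_1T)\le L+H\le LH$. Fix a leaf $\ell$ and its path. By Lemma 4,
$$\sum_{t=1}^TE[w_1-w_2]\le\beta T+LDH^2M-M\sum_{t=1}^TE[V_t].$$

If $m\ge2$, sum Lemma 5 over the rounds. Initially $\Gamma\le DM$, and always $\Gamma\ge0$ and $e_h\le D\gamma$. Hence
$$\sum_{t=1}^TE\big[w_2-c[\ell,t]\big]\le DM+M\sum_{t=1}^TE[V_t]+LD\gamma T .$$
If $m=1$, this also holds, because the left side is zero.

When we add the two bounds, the terms with $V_t$ cancel. The regret against $\ell$ is therefore at most
$$\big(1+LDH^2+D+240LDH^2\big)\beta T\le250LDH^2\beta T.\qquad∎$$

**Remark 3.** For $L=2$, the bound is $O(D\sqrt T\log^2T)$. On the complete two-stage tree, even a central controller has regret $\Omega(D\sqrt T)$ when $T\ge D^2$ [3]. There, locality costs at most a factor of order $\log^2T$.

We close this section by removing the knowledge of $T$. The doubling trick in [11] restarts all nodes in the same round, which a local policy cannot arrange. Instead, each node restarts according to its own job count.

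---
**Algorithm 3** (anytime version, for any non-leaf node)

Let $K_0$ be the smallest admissible resolution. For $K=K_0,K_0+1,\dots$, start afresh with resolution $K$ and serve the next $2^{LK}$ jobs received. A non-root node uses Algorithm 1. The root uses Algorithm 2 with $\eta=\beta^{L-1}/(30LH^2)$.

---

**Theorem 3.** *For all $T\ge2$, the regret of Algorithm 3 is $O(T^{(L-1)/L}\log^4T)$, where the constant depends only on $L$ and $D$.*

*Proof.* See Appendix F. ∎

## 6 Regret Lower Bound for Local Policies

In this section, we show that the exponent in Theorems 2 and 3 cannot be improved. As in [11, Section 6], the cause is that small education probabilities multiply along a path.

A history-dependent node need not have a fixed education probability, so we need a different construction. We divert the traffic away from a deep leaf one stage at a time, from the bottom up. Each diversion happens at a random moment and is invisible to the nodes below it.

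**Theorem 4.** *Consider any tree with $L\ge2$ stages, and any $T\ge16L$. For every local policy, there is a fixed cost sequence on which the regret is at least $(17L)^{-(L+2)}\,T^{(L-1)/L}$.*

*Proof.* Let $R$ be the stated bound, and suppose the regret is below $R$ on every sequence. Put
$$Q=16L,\quad \tau=\lfloor T/Q\rfloor,\quad S_h=(1+Q)^{L-h}R,\quad \delta_h=\frac{QS_h}\tau,\quad n=2LQS_1 .$$
Since $\tau\ge T/(32L)$, we have $n\le32L^2(17L)^{-3}T^{1-1/L}\le\tau^{1-1/L}/2$. Consequently
$$n\le\frac\tau2,\qquad \frac{n^L}{\tau^{L-1}}\le\frac14,\qquad \delta_h\le\frac1{4L}.\tag{5}$$

*The environments.* Fix a longest path $i_1,\dots,i_{L+1}=\ell$. For $h\le L$, let $A_h$ be the nonempty set of leaves that are in the subtree of $i_h$ but not in that of $i_{h+1}$. Let $A_{L+1}=\{\ell\}$, and let $\alpha_h=\frac12+\frac{h-1}{2L}$.

In *phase $h$*, the leaves of $A_g$ cost $\alpha_g$ if $g\ge h$, and $\alpha_h+\delta_h$ if $g<h$. By (5), all costs lie in $[1/2,1]$.

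Draw $\sigma_L,\dots,\sigma_2$ uniformly from $\{1,\dots,\tau\}$, independently of each other and of the seeds. Environment $\mathcal E_h$ runs phases $L,\dots,h+1$ for $\sigma_L,\dots,\sigma_{h+1}$ rounds, and then stays in phase $h$ until round $T$. This last phase has at least $15T/16\ge2\tau$ rounds. We run the policy with the same seeds in all environments. Let $N_h$ be the number of jobs that reach $\ell$ in phase $h$ of $\mathcal E_h$.

*Consequences of small regret.* In phase $g$, define the *excess* of a cost as that cost minus $\alpha_g$. It is nonnegative. In $\mathcal E_h$, a leaf of $A_h$ has total excess at most $\tau\sum_{g>h}\delta_g=S_h-R$. Hence the expected total excess of the policy in $\mathcal E_h$ is at most $S_h$.

In phase $h$, a job that misses $i_h$ has excess $\delta_h$, and a job that reaches $i_{h+1}$ has excess at least $1/(2L)$. So in phase $h$ of $\mathcal E_h$,
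$$E[\text{number of jobs that miss }i_h]\le\frac\tau Q,\qquad E[\text{number of jobs that reach }i_{h+1}]\le\frac nQ.\tag{6}$$
In particular, $E[N_L]\le n$.

For $2\le h\le L$, define three bad events of index $h$:

- (i) In $\mathcal E_h$, the job in round $\sigma_h$ of phase $h$ misses $i_h$.
- (ii) In $\mathcal E_h$, more than $\tau/2$ jobs of phase $h$ miss $i_h$.
- (iii) In $\mathcal E_{h-1}$, more than $n$ jobs of phase $h-1$ reach $i_h$.

The run in $\mathcal E_h$ is independent of $\sigma_h$. So by (6) and Markov's inequality, these events have probabilities at most $1/Q$, $2/Q$ and $1/Q$. Let $G_h$ be the event that no bad event of index greater than $h$ occurs. Then $\Pr(G_1)\ge3/4$. Also, $G_h$ is determined by the seeds and $\sigma_L,\dots,\sigma_{h+1}$.

*Each stage dilutes the visits to $\ell$.* We claim that, for $2\le h\le L$,
$$E[N_{h-1}\mathbf 1_{G_{h-1}}]\le\frac n\tau\,E[N_h\mathbf 1_{G_h}].\tag{7}$$
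Fix the seeds and $\sigma_L,\dots,\sigma_{h+1}$. In both $\mathcal E_h$ and $\mathcal E_{h-1}$, number the jobs that reach $i_h$ from the start of phase $h$ onward as $1,2,\dots$.

The two runs agree before that point. After it, the leaves below $i_h$ have the same constant costs in both runs. By Definition 1 and induction on the job number, jobs with the same number therefore end at the same leaf, whenever both exist.

Let $P$ be the set of numbers of the jobs that end at $\ell$ in $\mathcal E_h$. It has $N_h$ elements and does not depend on $\sigma_h$. Let $\nu$ count the jobs that reach $i_h$ in the first $\sigma_h$ rounds of phase $h$. This count is the same in both runs.

Suppose $G_{h-1}$ holds. As (iii) fails, the jobs that reach $i_h$ in phase $h-1$ of $\mathcal E_{h-1}$ have numbers in $(\nu,\nu+n]$. As (ii) fails, at least $\tau/2\ge n$ jobs reach $i_h$ in rounds $\tau+1,\dots,2\tau$ of phase $h$ of $\mathcal E_h$. So all these numbers also occur in $\mathcal E_h$, and
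$$N_{h-1}\le\big|P\cap(\nu,\nu+n]\big|.$$
Distinct values of $\sigma_h$ for which (i) fails give distinct values of $\nu$. Each element of $P$ lies in $(\nu,\nu+n]$ for at most $n$ integers $\nu$. Averaging over $\sigma_h$, and using $G_{h-1}\subseteq G_h$, proves (7).

*The contradiction.* By (7) and (5), $E[N_1\mathbf 1_{G_1}]\le n^L/\tau^{L-1}\le1/4$. Thus $\Pr(N_1=0)\ge1/2$.

Modify $\mathcal E_1$ by giving $\ell$ the cost 0 throughout phase 1. When $N_1=0$, no node observes the modification, so the run is unchanged. The policy then pays at least $1/2$ in every round of phase 1. The earlier phases last at most $T/16$ rounds in total. Hence the expected regret against $\ell$ is at least
$$\frac12\cdot\frac12\cdot\frac{15T}{16}-\frac T{16}>\frac T8>R.$$
Some fixed values of $\sigma_L,\dots,\sigma_2$ give at least this regret, a contradiction. ∎

The proof does not use independence between the seeds of different nodes. It also remains valid if nodes may attach arbitrary messages to the feedback that travels up the route. The obstacle is the absence of information flowing *down* the tree.

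## 7 Conclusion

We have shown that the optimal regret exponent for local policies in an $L$-stage system is $(L-1)/L$, for every $L\ge2$ and whether or not the horizon is known. This is below the exponent $L/(L+1)$ proved for $\epsilon$-EXP3, although our agents have less information.

The improvement is asymptotic in $T$. Our constants are large, and we have not evaluated the policy by simulation. The exact logarithmic factors, and the optimal dependence on $L$ and $D$ for $L\ge3$, remain open.

## References

[1] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[2] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[4] V. Borkar. Stochastic approximation with two time scales. Systems & Control Letters, 1997.

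[5] M. Brokate, J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.

[6] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[7] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, M. Valko. Adapting to game trees in zero-sum imperfect information games. ICML, 2023.

[8] D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: robustness of fast convergence. NeurIPS, 2016.

[9] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[10] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[11] I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. MobiHoc, 2024. arXiv:2404.04509.

[12] H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.

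[13] T. Kozuno, P. Ménard, R. Munos, M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. NeurIPS, 2021.

[14] M. Krasnosel'skii, A. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

[15] K. Narendra, M. Thathachar. Learning automata: a survey. IEEE Trans. Systems, Man, and Cybernetics, 1974.

[16] J. Östman, A. Gattami, D. Gillblad. Decentralized online bandit optimization on directed graphs with regret bounds. arXiv:2301.11802.

[17] A. Singla, H. Hassani, A. Krause. Learning to use learners' advice. arXiv:1702.04825.

[18] Y. Zhang. Minimax regret in extensive-form games with unknown trees. arXiv:2612.33765.

[19] J. Zimmert, T. Marinov. Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proof of Lemma 1

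Since $\eta\le8H\beta$, we have $16H\eta\le\gamma\le1/4$. We use induction on the number of jobs. Initially $p_j=1/d\ge\gamma/2$.

Since $\sum_kb_k\le1/2$, both $\pi_j$ and $W=\sum_lp_l\pi_l$ lie in $[1/2,3/2]$. Hence $x_j\ge p_j/3$.

The update preserves $\sum_jp_j=1$, because $\sum_jp_j\pi_jz_j=W\sum_jx_jz_j=0$ and $\sum_j(1-dp_j)=0$. As $z_j\ge-1$ and $d\gamma\le1/2$,
$$p_j'\ge(1-2\eta)p_j+\eta\gamma .$$
This gives $p_j'\ge\gamma/2$. It also gives $\sum_j|\Delta p_j|\le4\eta$, since the changes sum to zero.

Each $s_{jk}$ falls by at most $\eta$, so $\pi_j'\ge(1-2K\eta)\pi_j$. Only $\pi_f$ can rise, and it rises by at most $K\eta/x_f$. Therefore
$$\Delta W=\sum_l\Delta p_l\,(\pi_l'-1)+\sum_lp_l\,\Delta\pi_l\le2\eta+3K\eta\le(4+6K)\eta W .$$
Combining these bounds,
$$\frac{x_j'}{x_j}\ge\frac{(1-2\eta)(1-2K\eta)}{1+(4+6K)\eta}\ge1-8H\eta .$$
The last claim follows from $1/(1-a)\le1+2a$ for $0\le a\le1/2$. ∎

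## Appendix B. Proof of Lemma 2

We have $p_j\ge\gamma/2\ge\beta$, $\sum_kb_k^2\le1/12$ and $K\ge2$. So $0\le\phi(0)\le K\ln2+1/24\le K$.

Let $\bar z=w[i,t]-w[j,t]$. By the definition of $z_j$,
$$E[z_j]=(1-w[j,t])-(1-w[i,t])=\bar z,\qquad E[z_j^2]\le\frac1{x_j}-1 .$$

Write $p_j'=p_j(1+\eta\rho)$, where $\rho=\pi_jz_j+\gamma/p_j-d\gamma\ge-2$. Since $|\gamma/p_j-d\gamma|\le2$, we have $\rho^2\le\frac92z_j^2+8$. Thus $E[\rho^2]\le8/x_j$. Using $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, and $p_j\le3x_j$, we get
$$\frac1\eta E\Big[\Delta\ln\frac1{p_j}\Big]\le-\pi_j\bar z-\frac\gamma{3x_j}+D\gamma+\frac{8\eta}{x_j}.$$

Clipping to $[-b_k,b_k]$ does not increase the distance to $\xi_k$. Hence
$$\frac1{2\eta}E\big[\Delta\big((s_{jk}-\xi_k)^2\big)\big]\le(s_{jk}-\xi_k)\bar z+\frac\eta{2x_j}.$$

Sum this over $k$ and add the previous inequality. The coefficient of $\bar z$ is
$$-\pi_j+\sum_k(s_{jk}-\xi_k)=-\Big(1+\sum_k\xi_k\Big).$$
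Finally, $(8+K/2)\eta\le5H\cdot8H\beta=\gamma/6$. ∎

## Appendix C. Proof of Lemma 3

We use backward induction on $h$. If $h=m$, then $\Phi_{h+1}=0$. If $h<m$, then $0\le\Phi_{h+1}\le B_{h+1}\le\beta_hB_h$, because $\beta_{h+1}\ge\beta_h$. In both cases, Lemma 1 gives
$$0\le\Psi_h\le\frac{\beta_hB_h}{q_h}\le\frac{6\beta_hB_h}{\gamma_h}\le\frac{B_h}2.$$
Also $0\le\phi_h(0)/\eta_h\le H_h/\eta_h=B_h/2$. This proves (1).

For $h=m$, (2) holds because $\Psi_m=0$. For $h<m$, write
$$\Delta\Psi_h=\frac{\Delta\Phi_{h+1}}{q_h}+\Phi_{h+1}'\,\Delta\Big(\frac1{q_h}\Big).$$
The quantity $\Phi_{h+1}$ changes only if $i_{h+1}$ receives the job, which has conditional probability $q_h$. So the first term has expectation $E_{h+1}[\Delta\Phi_{h+1}]$, to which (3) applies by induction. By Lemma 1, the second term is always at most
$$\beta_hB_h\cdot\frac{16H_h\eta_h}{q_h}=\frac{32H_h^2\beta_h}{q_h}=\frac{2\gamma_h}{15q_h}.$$
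This proves (2). Adding Lemma 2 with $\xi=0$ gives (3), since $\frac16-\frac2{15}\ge\frac1{100}$. ∎

## Appendix D. Proof of Lemma 4

Every term of $F_j$ is continuous and nondecreasing. By (4), every term vanishes at $u_j$, and the term $k=K$ equals $\zeta-u_j$. So $F_j$ is an increasing bijection of $\mathbb R$ with slope at least 1, and $F_j(u_j)=0$.

Each function $\zeta_j(\lambda)=F_j^{-1}(\eta(z_j-\lambda))$ is continuous and decreases strictly to $-\infty$. Since $\zeta_j(0)\ge u_j$, we have $\sum_j1/\zeta_j(0)\le1$. As $\lambda$ grows, this sum increases, and it tends to infinity when the smallest $\zeta_j$ approaches 0. Thus step 3 has a unique solution. Step 4 restores (4).

Since $\lambda\ge0$ and the slope is at least 1,
$$(\Delta u_j)_+\le\eta z_j.\tag{8}$$
As $E_1[z_j]=w[j,t]\le1$, this gives $E_1[(\Delta u_j)_+]\le\eta$.

For any child $l$, the $k$-th term of $F_l(u_l')$ equals
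$$\Delta U_{lk}+a_k(\Delta U_{lk})_+=\frac{u_l'\,\Delta U_{lk}}{U_{lk}'}.\tag{9}$$
To see this, note that $u_l'=(1+a_k)U_{lk}'$ if the copy rises, and $u_l'=U_{lk}'$ if it falls. If it does not move, the term is zero.

The left side of (9), with $l=j$, gives
$$\eta(z_j-\lambda)=\sum_k\Delta U_{jk}+V_t .$$
Now divide the right side of (9) by $u_l'$ and sum over $l$ and $k$. Since $\sum_l1/u_l'=1$ and $1-1/a\le\ln a$ for $a>0$,
$$\eta\Big(\frac{z_f}{u_f'}-\lambda\Big)=\sum_{l,k}\frac{\Delta U_{lk}}{U_{lk}'}\le\sum_{l,k}\Delta\ln U_{lk}.$$
By (8), we also have $y-z_f/u_f'=y(1-u_f/u_f')\le(\Delta u_f)_+/u_f\le\eta$. These three relations give
$$y-z_j\le\eta+\frac1\eta\Big(\sum_{l,k}\Delta\ln U_{lk}-\sum_k\Delta U_{jk}-V_t\Big).$$

Sum over the first $n$ rounds and take expectations. The left side becomes the left side of the lemma. The copies start at $d$ and stay positive, so the terms $-\Delta U_{jk}$ add up to at most $DH$.

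After $n$ rounds, $E[U_{lk}]\le E[u_l]\le d+\eta n$. By Jensen's inequality, the logarithmic terms add up to at most $DH\ln(1+\eta n)$ in expectation. ∎

## Appendix E. Proof of Lemma 5

In this proof, $K$, $H$, $\beta$ and $\gamma$ refer to node $i_2$. Since $K\le K_1$,
$$\frac{8H}{\eta_2}=4B_2\le M.\tag{10}$$

We have $0\le\psi_0\le H$, and $0\le\psi_k\le4b_k$ for $k\ge1$. Hence
$$\psi_k\le8Ha_k\quad(0\le k<K),\qquad \psi_K\le2\beta,\qquad \sum_{k=0}^K\psi_k\le2H.\tag{11}$$
Together with (1), this gives $0\le\Gamma\le\frac32B_2u\le Mu$.

We split $\Delta\Gamma$ into two parts. First the non-root nodes update, with $u$ and the $Y_k$ held at their old values. Then the root updates.

*First part.* Let $\xi_k=(Y_k-Y_{k-1})/Y_0$ for $1\le k\le K$. These numbers are determined by the past. By (4), both $Y_{k-1}$ and $Y_k$ lie in $[u/(1+a_{k-1}),u]$, and $\frac89u\le Y_0\le u$. Therefore
$$|\xi_k|\le\tfrac98a_{k-1}\le b_k,\qquad 1+\sum_k\xi_k=\frac u{Y_0}.$$
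Summation by parts gives
$$\sum_{k=0}^KY_k\psi_k=Y_0\phi_2(0)-\sum_{k=1}^Ks_k(Y_k-Y_{k-1})+C=Y_0\phi_2(\xi)+\tilde C,$$
where $C$ and $\tilde C$ depend only on the $Y_k$.

This part of the change is zero unless $i_2$ receives the job, which has probability $1/u$. Its expectation is therefore
$$\frac{Y_0}u\cdot\frac{E_2[\Delta\phi_2(\xi)]}{\eta_2}+E_2[\Delta\Psi_2].$$
By Lemma 2 and (2), this is at most
$$-(w_2-w_{m+1})+D\gamma-\frac{4\gamma}{27q_2}+\frac{2\gamma}{15q_2}+\sum_{h=3}^me_h.\tag{12}$$

*Second part.* This part equals $\eta_2^{-1}\sum_k\psi_k'\,\Delta Y_k+\Psi_2'\,\Delta u$. All the $\psi_k'$ and $\Psi_2'$ are nonnegative. By (10) and (11), it is at most
$$MV_t+(\Delta u)_+\Big(\frac{2\beta}{\eta_2}+\Psi_2'\Big).$$
Here $2\beta/\eta_2\le\beta B_2$. By (1) and Lemma 1, $\Psi_2'\le\beta B_2/q_2'\le2\beta B_2/q_2$. So the last bracket is at most $3\beta B_2/q_2$, a bound determined by the past.

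By Lemma 4 and (10), $E_1[(\Delta u)_+]\le\eta_1\le1/(4B_2)$. Thus the second part has expectation at most
$$M\,E_1[V_t]+\frac\beta{q_2}\le M\,E_1[V_t]+\frac\gamma{240q_2}.\tag{13}$$

Adding (12) and (13) proves the lemma, because $\frac4{27}-\frac2{15}-\frac1{240}\ge\frac1{100}$. ∎

## Appendix F. Proof of Theorem 3

Implied constants depend only on $L$ and $D$. We regard restarts as happening between rounds. A child never has more jobs than its parent, so resolutions are nonincreasing along every path. Lemmas 3–5 therefore apply.

Fix a leaf and its path. Let $I$ be the set of rounds up to $T$ in which the root has resolution $K$. Here $\beta$, $H$ and $\gamma$ refer to the root. Put $\tau=\beta^{-L}\ge|I|$ and $A=30LH^2$. Then $M=\beta\tau$, $\eta_1=1/(AM)$ and $\eta_1\tau\le2^K$. We show that the regret over $I$ is $O(H^4M)$.

Let $\bar u$ be the largest value of $u$ at the start of a round in $I$. Lemma 4 gives
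$$\sum_{t\in I}E[w_1-w_2]\le O(H^4M)-AM\sum_{t\in I}E[V_t].\tag{14}$$
This settles the case $m=1$, so let $m\ge2$.

At the start of $I$, we have $\Gamma\le DM$. During $I$, the nodes $i_2,\dots,i_m$ restart at most $LK$ times in total. Since $0\le\Gamma\le Mu$, the restarts between two consecutive rounds raise $\Gamma$ by at most $M\bar u$. Summing Lemma 5 gives
$$\sum_{t\in I}E[w_2-w_{m+1}]\le DM+LKM\,E[\bar u]+\sum_{t\in I}E\Big[MV_t+\sum_{h=2}^me_h\Big].\tag{15}$$

A node with few jobs has a large $\gamma_h$, so we now need the negative parts of the $e_h$. Let $v_h=q_1\cdots q_{h-1}$, $\tau_h=\beta_h^{-L}$ and $\mu=1/(100D)$. The ratio $(\beta_h/\beta)^L=\tau/\tau_h$ is the product of the following $L$ numbers:
$$\mu^{1-L}\frac{\tau v_h}{\tau_h},\qquad \frac\mu{q_1},\ \dots,\ \frac\mu{q_{h-1}},\qquad \underbrace{\mu,\dots,\mu}_{L-h}.$$
Hence $\beta_h/\beta$ is at most their average. Since $\gamma_h\le\gamma\beta_h/\beta$,
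$$\sum_{h=2}^mD\gamma_h\le\sum_{g=1}^m\frac\gamma{100q_g}+D\gamma\Big(L+\mu^{1-L}\tau\sum_{h=2}^m\frac{v_h}{\tau_h}\Big).$$
As $\gamma\le\gamma_g$, each term with $g\ge2$ is cancelled by the negative part of $e_g$. The term $g=1$ equals $\gamma u/100$.

Node $i_h$ receives the job with conditional probability $v_h$. So $E[\sum_{t\in I}v_h/\tau_h]$ is the expected sum of $1/\tau_h$ over its jobs in $I$. This is at most $H$, because each resolution contributes at most 1. Using $\gamma\tau=240H^2M$, we get
$$\sum_{t\in I}E\Big[\sum_{h=2}^me_h\Big]\le2.4H^2M\,E[\bar u]+O(H^3M).\tag{16}$$

The copy $U_{i_20}$ starts at no more than $D$ and reaches at least $\frac89\bar u$. Hence $\sum_{t\in I}V_t\ge\bar u/9-D/8$. Combining this with (14)–(16), the regret over $I$ is at most
$$O(H^4M)+\Big(LK+2.4H^2-\frac{A-1}9\Big)M\,E[\bar u].$$
The bracket is nonpositive, since $LK+2.4H^2\le3LH^2\le(A-1)/9$.

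The root's last resolution $K^*$ either equals $K_0$ or satisfies $2^{L(K^*-1)}\le T$. Summing $O(K^4\,2^{(L-1)K})$ over $K_0\le K\le K^*$ gives $O(T^{(L-1)/L}\log^4T)$. ∎
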